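# Making Effective Induction Robust or You Can Learn What You Can Approximate Within a Provable Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zimmermann and Cremers showed that a bit sequence is effectively learnable if a sound axiom system proves the totality of a bound on the time needed to generate it. We extend this generator-predictor theorem to arbitrary stochastic sources, which a generator need only approximate. For each admissible axiom system we construct one total recursive next-bit predictor with the following property. Take any probability measure on bit sequences, any probabilistic generator with a provably total time bound, and any prediction horizon that is infinite or computable within such a bound. Then, almost surely, the limit superior of the predictor's total variation error over that horizon is at most twice that of the generator.

The factor 2 is optimal, already for finite-state generators and even among non-effective predictors. The case of error zero characterizes the classes of sources that are effectively learnable at a given recursive or infinite horizon. No claim of efficiency is made.

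## 1 Introduction

A learning system reads a stream of bits and assigns probabilities to the next one. It is effective if these probabilities are computed by a program that always halts. Multiplying them yields its forecasts for longer stretches of the future. The generator-predictor theorem of J. Zimmermann and A. B. Cremers [20] provides, for a given background theory, an effective system that learns every sequence whose generation time is dominated by a provably total function. The sequence has to be the exact output of a deterministic program. This raises three questions:

1. What can be learned from probabilistic generators?
2. What can be learned if no generator is exactly right and the source may be incomputable?
3. How far ahead can the predictions then be trusted?

The first question is left open in [20]. We address all three with one learning system. On every source, its asymptotic error is almost surely at most twice that of any provably time-bounded generator. This holds simultaneously at the infinite horizon and at all horizons computable within a provable time bound. The theorem of [20] is the case of a deterministic source, an exact generator and the infinite horizon.

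For deterministic sequences, the link between total predictors and recursive time bounds goes back to J. M. Barzdin and R. V. Freivalds [1] and to L. and M. Blum [3]. Exact probabilistic generators can be handled by Bayesian mixtures, as in the work of R. J. Solomonoff [18] and its time-bounded variants [16, 5]. S. Hirahara and M. Nanashima [10] extrapolate such generators in polynomial time under a complexity assumption. Mixtures do not in general answer the second question: D. Ryabko and M. Hutter [15] showed that a predictor whose next-bit error vanishes can lose this property when it is mixed with one other measure. A. Leshem [12] competes effectively with all primitive recursive forecasters, in next-bit loss averaged over time. Y. Noguchi [14] characterizes the sets of measures with which a prior weakly merges, without requiring computability.

The closest work is that of V. Kosoy [11], whose forecaster approaches every true model in a countable family of convex sets of measures. Applied to balls around the forecasts of a generator, this comes close to our statement for one fixed horizon function. However, that forecaster is not shown to be computable, and its forecasts at different times need not be conditional probabilities of one measure. The logical inductors of S. Garrabrant et al. [7] are computable, but their forecasts are not tied together by conditioning either. Such forecasters are therefore not learning systems in the sense of [20], where all forecasts must arise from one next-bit rule. For the horizon 1 the distinction disappears, and our inequality is within reach of these methods. To our knowledge the effective result for general horizons is new.

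We use several ideas from this literature. Choosing a forecast by a fixed point, so that no gambler can win against it, is due to L. A. Levin [13]; see also [6, 19, 7, 11]. Testing on non-overlapping stretches of time appears in [8], and the factor 2 has a counterpart in density estimation [4].

The obstacle to effectiveness is that forecast windows overlap. They link all times into one infinite fixed-point problem, and Levin's neutral measures, which solve such problems, are not computable [6]. We solve finite problems on overlapping blocks and pass gradually from each solution to the next, by weight transfers resembling those of [9]. Each solution is made to dominate a fixed fraction of its predecessor. This forces the handover to finish in time on every sequence.

## 2 The Generator Space

A *source* is any Borel probability measure $\mu$ on infinite bit sequences. For a finite string $x$, $\mu(x)$ is the probability of beginning with $x$, and $\mu(\cdot|x)$ is the law of the continuation. A single sequence is identified with its point mass. We write $|x|$ for the length of $x$ and $s_{1:n}$ for the first $n$ bits of $s$. The symbol $\log$ denotes the binary logarithm.

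### 2.1 Programs as Approximate Generators

As in [20], we fix a monotone universal machine $U$ with prefix-free programs, which it never reads beyond their end. We give $U$ two more read-only tapes: a tape of fair coins, and a *percept tape* holding a finite string $x$. A program that uses neither tape is a program in the sense of [20].

**Definition 1.** *The generator time function $G_p(n)$ of a program $p$ is the supremum of the number of steps that $U$ needs to print the first $n$ bits, taken over all coin sequences and all percepts $x$ with $|x|\le n$. It is infinite if these bits are not always printed. We call $p$ a $g$-bounded generator if $G_p(n)\le g(n)$ for all but finitely many $n$.*

A $g$-bounded generator prints an infinite sequence on every percept $x$. Let $\mu_{p,x}$ be the law of this sequence. The *forecast* of $p$ at $x$ is

$$p(\cdot|x)=\mu_{p,x}(\cdot|x),$$

or the fair coin measure if $\mu_{p,x}(x)=0$.

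If $p$ ignores the percept tape, it defines a source, and its forecasts are the conditional probabilities of that source. A generator may also copy $x$ and continue it by any rule, for instance by estimating a real parameter from $x$. Its forecasts at different $x$ need not be consistent with each other.

## 3 Learning Systems

Following [20], a *learning system* is a function $\Lambda:\{0,1\}^*\times\{0,1\}\to[0,1]_{\mathbf Q}$ with $\Lambda(x,0)+\Lambda(x,1)=1$. It is *effective* if it is total recursive. Products of its values define a measure, also written $\Lambda$, and forecasts $\Lambda(\cdot|x)$.

For two laws of a continuation, let

$$d_k(\nu,\nu')=\max_{E\subseteq\{0,1\}^k}\bigl(\nu(E)-\nu'(E)\bigr),\qquad d_\infty=\sup_k d_k .$$

Thus $d_k$ is the total variation distance on the next $k$ bits, and $d_\infty$ is the total variation distance on all Borel sets.

**Definition 2.** *A horizon is a function $h:\{0,1\}^*\to\{0,1,2,\dots\}$, or the constant $\infty$. A finite horizon is $g$-bounded if some Turing machine computes $h(x)$ in unary within $g(|x|)$ steps for all but finitely many $x$.*

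The value $h(x)=0$ is allowed, so a horizon can also select the occasions on which a forecast counts.

**Definition 3.** *Let $F$ be a learning system or a generator. Its error on the source $\mu$ at horizon $h$ is the following function of the observed sequence $s$:*

$$\mathrm{err}_h(F,\mu)=\limsup_{n\to\infty}\ d_{h(s_{1:n})}\bigl(F(\cdot|s_{1:n}),\,\mu(\cdot|s_{1:n})\bigr).$$

*A learning system learns $\mu$ at horizon $h$ if its error is $0$ almost surely under $\mu$.*

For a point mass and $h=\infty$, this is exactly learnability in the limit as defined in [20].

The *total loss* $L(\Lambda,\mu)$ is the sum over all times of the expected Kullback–Leibler divergence, in bits, between the next-bit distributions of $\mu$ and $\Lambda$. By the chain rule,

$$L(\Lambda,\mu)=\sup_n\sum_{|x|=n}\mu(x)\log\frac{\mu(x)}{\Lambda(x)} .$$

## 4 Σ-driven Learning Systems

Let $\Sigma$ be an admissible logic frame in the sense of [20]. We need only one consequence of admissibility: there is an effective list $f_0,f_1,\dots$ of total recursive functions that includes every function whose totality $\Sigma$ proves. Define the *guard function*

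$$g(n)=n+\max\{f_i(m): i,m\le n\}.$$

It is recursive and nondecreasing, and it dominates every provably total function. The construction of our learning system $\Lambda_g$ works for any nondecreasing recursive $g$.

### 4.1 Models and the Prior

Enumerate all pairs of a Turing machine and a program. The $i$th pair $(M,p)$ defines a *model* $(h_i,q_i)$ as follows.

Let $h_i(x)$ be the unary output of $M$ on $x$ if $M$ halts within $g(|x|)$ steps, and $0$ otherwise. Then $h_i(x)\le g(|x|)$. The next $h_i(x)$ positions after $x$ form the *window* of $x$.

Put $N=|x|+h_i(x)$. Run $p$ on the percept $x$ for $g(N)$ steps and take the first $N$ output bits, padded with zeros if necessary. Let $q_i(\cdot|x)$ be the law of the bits in the window, conditioned on the first $|x|$ bits being $x$. If this condition has probability $0$, take the uniform law.

All these probabilities are rational and computable from $i$ and $x$. If $h$ and $p$ are $g$-bounded, then for some $i$ and all sufficiently long $x$ we have $h_i(x)=h(x)$, and $q_i(\cdot|x)$ agrees with $p(\cdot|x)$ on the window.

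Call the $n$th output bit of a run *late* if it is not printed within $g(n)$ steps. The *prior* $\xi$ is the law of the following experiment. With probability $1/2$, output fair coins. Otherwise fill the program tape with fair coins, put $x$ on the percept tape with probability $2^{-2|x|-1}$, and run $U$. Output its bits, replacing every late bit by a fresh coin.

In $g(n)$ steps $U$ inspects only a bounded part of each tape. Hence $\xi(y)$ is a positive rational number computable from $y$.

**Lemma 1.** *Suppose that $p$ on the percept $x$ almost surely prints infinitely many bits, of which finitely many are late. Then the law $\mu_{p,x}$ of its output is absolutely continuous with respect to $\xi$, written $\mu_{p,x}\ll\xi$. If $x$ is empty and almost surely at most $m$ bits are late, then $\mu_{p,x}\le 2^{|p|+m+2}\xi$.*

**Proof:** The experiment runs $p$ on $x$ with probability $2^{-|p|-2|x|-2}$. A run with $l$ late bits is then reproduced in full with probability $2^{-l}$. So for every Borel set $S$,

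$$\xi(S)\ge 2^{-|p|-2|x|-2}\ \mathbf E\bigl[2^{-l}\,\mathbf 1\{\text{the output of }p\text{ lies in }S\}\bigr].$$

Both claims follow. □

### 4.2 Gamblers and Plans

Suppose that a string $x$ of length $a$ has been observed, and let $b>a$. A *plan* is a strictly positive distribution $P$ on the bits $a+1,\dots,b$. For an extension $z$ of $x$, we write $P(\cdot|z)$ for the law that $P$ gives to the remaining bits.

Number the triples $(i,\theta,\eta)$, with rational $\theta\ge0$ and $0<\eta\le1$, effectively by $k=1,2,\dots$. *Gambler* $k$ bets when the plan is too far from model $i$. Call an extension $z$ of $x$, possibly $x$ itself, *eligible* if its window is nonempty and ends by position $b$. For eligible $z$ and $E\subseteq\{0,1\}^{h_i(z)}$ put

$$\gamma(z,E)=\max\{0,\ P(E|z)-q_i(E|z)-\theta-\eta\},\qquad
\alpha(z,E)=\frac{\gamma(z,E)}{\eta+\sum_{E'}\gamma(z,E')}.$$

The gambler reads the bits one by one. Whenever it has no open bet and the current string $z$ is eligible, it bets against $E$ with probability $\alpha(z,E)$, using private randomness. With the remaining probability it passes. A bet stays open until the window of $z$ has been read. It then multiplies the gambler's capital by

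$$1+\frac\eta2\bigl(P(E|z)-\mathbf 1_E\bigr), \tag{1}$$

where $\mathbf 1_E$ indicates that the bits in the window form an element of $E$.

Let $R_k(P,y)$ be the expectation, over the private randomness, of the product of these factors along $xy$, where $|y|=b-a$. We add a gambler $0$ with $R_0(P,y)=\xi(y|x)/P(y)$.

Each $R_k(P,y)$ is positive and continuous in $P$. For rational $P$ it is rational and computable. Moreover,

$$\sum_y P(y)R_k(P,y)=1. \tag{2}$$

For $k=0$ this is immediate. For $k\ge1$ it holds because the windows of successive bets are disjoint and each factor (1) has conditional mean $1$ under $P$.

The next lemma is a finite version of Levin's argument [13].

**Lemma 2.** *Let $O$ be a rational plan and $\varepsilon\in(0,1/2)$ a rational number. Let finitely many gamblers have positive rational capitals $W_k$ with sum $W$. Then one can compute a rational plan $P\ge\varepsilon O$ such that*

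$$\sum_k W_kR_k(P,y)<\frac{W}{1-2\varepsilon}\qquad\text{for all }y .$$

**Proof:** For any distribution $Q$ on $\{0,1\}^{b-a}$ put $P_Q=\varepsilon O+(1-\varepsilon)Q$ and $S(Q,y)=\sum_kW_kR_k(P_Q,y)$. Since $P_Q$ is strictly positive, $S$ is continuous on the whole closed simplex.

Assign to $Q$ the set of distributions supported on the maximizers of $S(Q,\cdot)$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem, some $Q$ belongs to its own image. For this $Q$, equation (2) gives

$$\max_yS(Q,y)=\sum_yQ(y)S(Q,y)\le\frac1{1-\varepsilon}\sum_yP_Q(y)S(Q,y)=\frac W{1-\varepsilon}.$$

By continuity, some rational $Q$ satisfies the required strict inequalities. They are decidable for rational $Q$, so an exhaustive search terminates. □

### 4.3 The Learning Algorithm

Define *checkpoints* by $c_0=0$ and $c_{r+1}=c_r+g(c_r)+1$. For $j\ge1$ put

$$\varepsilon_j=2^{-j-2},\qquad m_j=3\varepsilon_j^{-2}+1 .$$

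Let $b_1=0$, and let $b_{j+1}$ be the $(m_j+1)$th checkpoint after $b_j$. *Phase* $j$ consists of the times $n$ with $b_j\le n<b_{j+1}$. It contains $m_j+1$ checkpoints, which we number $0,\dots,m_j$.

At time $b_j$ the system makes a plan $P_j$ for the bits $b_j+1,\dots,b_{j+2}$, so each plan covers two phases. The initial plan $P_0$ is $\xi$ on the bits $1,\dots,b_2$.

There are an odd and an even *team*, each with its own copy of every gambler. For $j\ge1$, the plan $P_j$ faces the gamblers $0,\dots,j$ of the team with the parity of $j$. A copy of gambler $k$ has capital $2^{-k}$ when it faces its first plan. The system also keeps a weight $u$ for the older of the two current plans.

**Input:** the observed string $x$, whose length $n$ lies in phase $j$.

**Output:** a probabilistic prediction for the next bit.

1. If $n=b_j$ and $j\ge3$, settle the plan $P_{j-2}$. That is, multiply the capital of each gambler $k$ that faced it by $R_k(P_{j-2},y)$, where $y$ consists of the bits covered by that plan.
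2. If $n=b_j$, compute $P_j$ by Lemma 2 for the gamblers that face it. Use $\varepsilon=\varepsilon_j$, and let $O$ be $P_{j-1}(\cdot|x)$ followed by fair coins. Set $u=1$.
3. If $n$ is a checkpoint, replace $u$ by $\max\{0,u-\varepsilon_j\}$. We call this a *transfer*.
4. Predict $\Lambda_g(x,\sigma)=u\,P_{j-1}(\sigma|x)+(1-u)\,P_j(\sigma|x)$ for $\sigma\in\{0,1\}$.
5. When the bit $\sigma$ arrives, replace $u$ by $u\,P_{j-1}(\sigma|x)/\Lambda_g(x,\sigma)$.

Every step terminates, and the whole state can be recomputed from $x$. So $\Lambda_g$ is an effective learning system.

## 5 Generator-Predictor Theorem

We can now compare $\Lambda_g$ with all $g$-bounded generators at once.

**Robust Generator-Predictor Theorem:** *Let $g$ be a nondecreasing recursive function, and let $\mu$ be any source.*

*(a) For every $g$-bounded generator $p$, and every horizon $h$ that is $g$-bounded or infinite,*

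$$\mathrm{err}_h(\Lambda_g,\mu)\le 2\,\mathrm{err}_h(p,\mu)\qquad\mu\text{-almost surely}.$$

*(b) Suppose that $\mu$ is the output law of a program $p$ on the empty percept, and that almost surely only finitely many of its bits are late. Then $\Lambda_g$ learns $\mu$ at the infinite horizon. If almost surely at most $m$ bits are late, then*

$$L(\Lambda_g,\mu)\le 2(|p|+m)+8 .$$

*If $g$ is the guard function of an admissible logic frame $\Sigma$, then (a) applies whenever $\Sigma$ proves the totality of recursive dominators of $G_p$ and, for finite $h$, of the time needed to compute $h$ in unary.*

**Proof:** The last sentence follows from the definition of the guard function. Write $\Lambda=\Lambda_g$.

The odd plans $P_1,P_3,\dots$ cover consecutive blocks of bits, so together they define a measure $A$. The even plans $P_0,P_2,\dots$ define a measure $B$ in the same way.

The initial capitals of a team sum to at most $2$, and $\prod_j(1-2\varepsilon_j)\ge1-2\sum_j\varepsilon_j=1/2$. Lemma 2 therefore gives:

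$$\text{on every sequence, the total capital of each team is at most }4\text{ after every settlement.}\tag{3}$$

The proof has four steps. The first three establish (a) for finite horizons. For these, fix a model $i$ and write

$$\Delta(\nu,z)=d_{h_i(z)}\bigl(\nu(\cdot|z),q_i(\cdot|z)\bigr).$$

*Step 1: The plans come as close to the model as the source does.* Let $C$ be $A$ or $B$. Given $s$, call a time $n$ *interior* for $C$ if the window of $s_{1:n}$ lies within the block of one plan of $C$. We claim that, $\mu$-almost surely,

$$\limsup_{n\text{ interior for }C}\Delta(C,s_{1:n})\ \le\ \limsup_{n}\Delta(\mu,s_{1:n}). \tag{4}$$

Suppose not. Then there are rational $\theta\ge0$ and $0<\eta\le1$ for which the following event $Z$ has positive probability: $\Delta(\mu,s_{1:n})\le\theta$ for all large $n$, and $\Delta(C,s_{1:n})\ge\theta+2\eta$ for infinitely many interior $n$.

Let the gambler $(i,\theta,\eta)$ of the team of $C$ play along $s$, drawn from $\mu$, with independent private randomness $\omega$. The plans depend on $s$ alone. No bet is open at the start of a block, and different blocks use independent private choices. Hence the capital that the algorithm records after a settlement is the expectation over $\omega$ of the gambler's actual capital.

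At an interior time with $\Delta(C,z)\ge\theta+2\eta$, some $E$ has $\gamma(z,E)\ge\eta$. A gambler without an open bet then bets with probability at least $1/2$. If it placed only finitely many bets, it would pass at infinitely many such times. For fixed $s\in Z$ this has probability $0$. So on $Z$ it almost surely places infinitely many bets.

If the $l$th bet is placed at $z$ against $E$, put

$$D_l=C(E|z)-\mathbf 1_E,\qquad Y_l=\mu(E|z)-\mathbf 1_E .$$

Put $Y_l=0$ if there is no $l$th bet. Given all bits and private choices up to the placement of bet $l$, the continuation has law $\mu(\cdot|z)$. Also, $Y_l$ is determined by the time bet $l+1$ is placed. Thus the $Y_l$ are bounded martingale differences, and $N^{-1}\sum_{l\le N}Y_l\to0$ almost surely.

A bet is placed only if $C(E|z)>q_i(E|z)+\theta+\eta$. On $Z$ we have $\mu(E|z)\le q_i(E|z)+\theta$ at all late enough bets. Hence $D_l\ge Y_l+\eta$ for all large $l$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, the natural logarithm of the product of the first $N$ factors (1) is at least

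$$\frac\eta2\sum_{l\le N}D_l-\frac{N\eta^2}4\ \ge\ N\Bigl(\frac{\eta^2}4-o(1)\Bigr).$$

So for almost every $s\in Z$, the actual capital tends to infinity for almost every $\omega$. By Fatou's lemma the recorded capital tends to infinity as well. This contradicts (3) and proves (4).

*Step 2: Every handover finishes in time.* We claim that, on every sequence, $u=0$ from transfer number $m_j$ until the end of phase $j$.

Write $\varepsilon=\varepsilon_j$ and consider the odds $u/(1-u)$. After transfer $0$ they are at most $1/\varepsilon$. Each later transfer replaces $u$ by at most $(1-\varepsilon)u$, so it multiplies the odds by at most $1-\varepsilon$.

Taken together, the updates in instruction 5 multiply the odds by the ratio of the probabilities that $P_{j-1}$ and $P_j$ give to the bits seen since time $b_j$. This ratio is at most $1/\varepsilon$, because $P_j\ge\varepsilon O$. Just before transfer $m_j$ we therefore have

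$$u\le\frac u{1-u}\le\varepsilon^{-2}(1-\varepsilon)^{m_j-1}\le\varepsilon^{-2}e^{-3/\varepsilon}\le\varepsilon .$$

That transfer sets $u$ to $0$, and the updates leave it there.

*Step 3: The learning system follows the plans on every window.* Let $x=s_{1:n}$, where $n$ lies in phase $j$ and $c_r\le n<c_{r+1}$. Since $h_i(x)\le g(n)\le g(c_{r+1})$, the window of $x$ ends before $c_{r+2}$. So at most one further transfer, at $c_{r+1}$, affects the forecast for this window.

Let $u$ be the weight used to predict bit $n+1$, and consider the following law on the window:

$$V=u\,P_{j-1}(\cdot|x)+(1-u)\,P_j(\cdot|x).$$

If $c_{r+1}<b_{j+1}$, then $c_{r+2}\le b_{j+1}$, and the window lies within the blocks of both plans. If $c_{r+1}=b_{j+1}$, then $u=0$ by Step 2, so $V=P_j(\cdot|x)$, and the window lies within the block of $P_j$. In either case $V$ is a convex combination of the forecasts of those $C\in\{A,B\}$ for which $n$ is interior.

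Instructions 4 and 5 are Bayes' rule. Hence $\Lambda(\cdot|x)$ and $V$ agree on the bits of the window up to position $c_{r+1}$. Conditioned on any history of length $c_{r+1}$, both forecast the rest of the window by a mixture of plans, and the two mixtures differ by a transfer of weight at most $\varepsilon_j$. (In the second case they are $P_j$ and $(1-\varepsilon_{j+1})P_j+\varepsilon_{j+1}P_{j+1}$.) So $\Lambda(\cdot|x)$ and $V$ are within distance $\varepsilon_j$ on the window. By convexity of the distance,

$$\Delta(\Lambda,x)\le\varepsilon_j+\max\{\Delta(C,x): n\text{ is interior for }C\}.$$

Together with (4), this gives, $\mu$-almost surely,

$$\limsup_n\Delta(\Lambda,s_{1:n})\le\limsup_n\Delta(\mu,s_{1:n}). \tag{5}$$

Now choose $i$ so that the model agrees with $h$ and $p$ on all long strings. The right side of (5) is then $\mathrm{err}_h(p,\mu)$. The triangle inequality yields (a) for every $g$-bounded horizon.

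*Step 4: The total loss and the infinite horizon.* After a settlement at $x$, gambler $0$ has capital $\xi(x)/A(x)$ in the odd team and $\xi(x)/B(x)$ in the even team. By (3), and by summing over extensions, $\xi\le4A$ and $\xi\le4B$ on all strings.

Each next-bit prediction of $\Lambda$ is a convex combination of those of $A$ and $B$. The Kullback–Leibler divergence is nonnegative and convex in its second argument. Hence every source $\nu\le2^t\xi$ satisfies

$$L(\Lambda,\nu)\le L(A,\nu)+L(B,\nu)\le2t+4 . \tag{6}$$

With Lemma 1, this gives the loss bound in (b).

Taking $\nu=\xi$ gives $L(\Lambda,\xi)\le4$. By the data processing inequality, $\xi(S)\log(1/\Lambda(S))\le5$ for every set $S$ determined by finitely many bits. Such sets approximate every Borel set in the measure $\xi+\Lambda$, so $\xi\ll\Lambda$.

The theorem of Blackwell and Dubins [2] states that $\nu\ll\Lambda$ implies

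$$d_\infty\bigl(\Lambda(\cdot|s_{1:n}),\nu(\cdot|s_{1:n})\bigr)\to0\qquad\nu\text{-almost surely}.$$

With Lemma 1, this proves the rest of (b).

It remains to prove (a) for $h=\infty$. By the Lebesgue decomposition there is a Borel set $S$ with $\Lambda(S)=0$ such that the restriction of $\mu$ to the complement $S^c$ is absolutely continuous with respect to $\Lambda$. By Lévy's zero-one law, the conditional $\mu$-probability of $S$ given $s_{1:n}$ tends to $\mathbf 1_S(s)$ almost surely.

For every $x$, the measure $\mu_{p,x}$ is absolutely continuous with respect to $\Lambda$, by Lemma 1 and $\xi\ll\Lambda$. So is the fair coin measure. Hence all forecasts of $p$ give probability $0$ to $S$. Almost surely on $S$ we therefore have $\mathrm{err}_\infty(p,\mu)=1$, and (a) holds there.

If $\mu(S)<1$, let $\nu$ be $\mu$ conditioned on $S^c$. Almost surely on $S^c$, the distance $d_\infty$ between the forecasts of $\mu$ and $\nu$ tends to $0$. The same holds for $\nu$ and $\Lambda$, by the Blackwell–Dubins theorem. So $\mathrm{err}_\infty(\Lambda,\mu)=0$ there, which completes the proof. □

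For a deterministic program with a provably total dominator of its generator function, part (b) gives the conclusion of the theorem in [20], together with a loss bound. Part (b) alone could be obtained from the mixture $\xi$, with a loss bound half as large. The construction is needed for part (a).

For example, let the bits be independent, the $n$th being $1$ with probability $\frac12+a_n$, where $|a_n|\le n^{-1/4}/4$. The numbers $a_n$ may be incomputable. By Pinsker's inequality, the fair coin generator has error $0$ at the horizon $h(x)=\lfloor|x|^{1/3}\rfloor$. If $\Sigma$ proves the totality of all polynomials, then $\Lambda_g$ learns every such source at this horizon. By Kakutani's dichotomy the family contains uncountably many mutually singular measures, so no single prior could cover it through absolute continuity.

## 6 Learnability and Proof-Theoretic Strength

The time bound in the theorem is also necessary. The following corollary extends the characterization of [1, 3] from recursive sequences to arbitrary sources.

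**Corollary.** *Let $h$ be a total recursive horizon or $\infty$. A class of sources is learned at horizon $h$ by some effective learning system if and only if there is a recursive function $g$ such that every $\mu$ in the class has a $g$-bounded generator $p$ with $\mathrm{err}_h(p,\mu)=0$ almost surely.*

**Proof:** Given $g$, enlarge it so that it is nondecreasing and, for finite $h$, bounds the time needed to compute $h$. By part (a), $\Lambda_g$ learns the class.

Conversely, let $\Lambda'$ be an effective learning system. Let $p$ copy the percept $x$ and then draw further bits one by one. It draws the $n$th bit from $n$ coins, with a probability within $2^{-n}$ of the one that $\Lambda'$ assigns after the bits printed so far. Then

$$d_\infty\bigl(p(\cdot|x),\Lambda'(\cdot|x)\bigr)\le2^{-|x|},$$

so $p$ and $\Lambda'$ have the same error on every source at every horizon. The function $G_p$ is a maximum over finitely many halting computations and is therefore recursive. Take $g=G_p$. □

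In this simulation, $G_p(n)$ is polynomial in $n$ and the largest running time of $\Lambda'$ on strings of length at most $n$. In the standard systems of reverse mathematics, it therefore has a provably total dominator whenever that running time has one. For these systems the theorem compares learning systems as well: the error of $\Lambda_g$ is almost surely at most twice that of every learning system with a provably total time bound, at all the horizons allowed in (a).

The provably total functions of $RCA_0$ are the primitive recursive ones [17]. So $RCA_0$ yields one effective system that is within a factor 2 of all primitive recursive learning systems, on all sources and at all primitive recursive horizons. Passing to $ACA_0$ extends the guarantee to all learning systems and horizons that are provably total in Peano Arithmetic.

## 7 Synchronous Generators and the Limits of the Theorem

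Generators that run in linear time are called synchronous in [20]. Already the simplest of them show that the factor 2 cannot be lowered, and that the bound on the horizon cannot be dropped. The generators used below are finite-state machines. With the usual at most logarithmic simulation overhead of $U$, they are $g$-bounded whenever $g$ dominates $n^2$.

**Proposition.** *(i) Let $\Lambda'$ be any learning system, effective or not, that learns every eventually zero sequence at horizon $1$. Let $r\in(0,1/2]$ be a dyadic rational, and let $p$ generate independent bits that equal $1$ with probability $r$. Then there is a source $\mu$ such that, almost surely,*

$$\mathrm{err}_1(p,\mu)=r\qquad\text{and}\qquad\mathrm{err}_1(\Lambda',\mu)\ge2r .$$

*(ii) For every effective learning system $\Lambda'$ there are a recursive sequence $s$, a total recursive horizon $h$ with values in $\{0,1\}$, and a finite-state generator $p$ such that $\mathrm{err}_h(p,s)=0$ and $\mathrm{err}_h(\Lambda',s)\ge1/2$.*

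**Proof:** (i) The source works in rounds $t=1,2,\dots$. In round $t$ it emits zeros until the history $x$ satisfies $\Lambda'(x,1)<1/t$. This happens because $\Lambda'$ learns every eventually zero sequence. The source then emits one more bit, which is $1$ with probability $2r$, and the round ends.

The true probability of a $1$ is always $0$ or $2r$, so the next-bit error of $p$ is always $r$. At the last bit of round $t$, the error of $\Lambda'$ exceeds $2r-1/t$.

(ii) Let $s_{n+1}$ be the least bit to which $\Lambda'$ gives probability at most $1/2$ after $s_{1:n}$. Choose a bit $\sigma$ that occurs infinitely often in $s$. Put $h(x)=1$ if $s_{|x|+1}=\sigma$, and $h(x)=0$ otherwise. Let $p$ copy the percept and then print $\sigma$ forever. At each of the infinitely many selected times, $p$ is right and $\Lambda'$ errs by at least $1/2$. □

Suppose that $g$ dominates $n^2$ and that a learning system satisfies (a) with some finite constant in place of 2. Each eventually zero sequence has an exact finite-state generator, so the system learns it. By (i), the constant is at least 2.

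## 8 Conclusion

A provable time bound on an approximate generator is enough for effective learning. One learning system inherits, up to the optimal factor 2, the asymptotic accuracy of every such generator on every source. It does so at the infinite horizon and at every horizon computable within a provable time bound. When the generator's error vanishes, so does the learner's, and every effectively learnable class of sources arises in this way from some recursive bound.

The construction looks ahead across many iterations of the guard function and finds its plans by exhaustive search. We leave open how much of this cost is necessary in the synchronous framework. We also leave open whether part (a) can be combined with a loss bound whose leading term is $|p|$ instead of $2|p|$.
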